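# Depth and Sparsity Add: The Optimal Width for the Neural Tangent Kernel of Randomly Pruned Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a randomly pruned ReLU network must be for its neural tangent kernel (NTK) at initialization to be close to the limiting NTK of the unpruned network. Suppose there are $L$ hidden layers and each weight is kept with probability $\alpha$. Yang and Wang proved that width $\tilde\Omega(\max\{L^6/(\alpha\epsilon^4),\,L^2/(\alpha^2\epsilon^2)\})$ gives error at most $(L+1)\epsilon$, and they asked whether the factor $1/\alpha^2$ is necessary. Our first main result gives the same accuracy, with probability $1-\delta$, at width of order
$$\Big(L+\frac1\alpha\Big)\frac{\log(1/\delta)}{\epsilon^2}.$$
Our second main result is a matching lower bound, so this width is optimal in all four parameters up to an absolute constant. In particular, the number of weights that a neuron must keep does not depend on the depth or the width. The proof combines an exact identity in law between the gradients of different layers with an analysis of the angles that individual neurons see through their masks.

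## 1 INTRODUCTION

How many weights must a neuron keep for a deep network to behave like its dense counterpart? The lottery ticket hypothesis (Frankle and Carbin, 2019) suggests that a small fraction is enough. Experiments indicate that in large networks this fraction can even be chosen at random (Liu et al., 2022). The neural tangent kernel (Jacot et al., 2018) makes the question precise, because it governs gradient descent on sufficiently wide networks.

Yang and Wang (2023) showed that random pruning, followed by rescaling, preserves the infinite-width NTK. Their main quantitative result (Theorem 3.5 in their paper) concerns $L$ hidden layers of width $d$ and keep probability $\alpha$. It states that the pruned NTK is within $(L+1)\epsilon$ of the limit with high probability when
$$d\ \ge\ \tilde\Omega\Big(\max\Big\{\frac{L^6}{\alpha\epsilon^4},\ \frac{L^2}{\alpha^2\epsilon^2}\Big\}\Big).\tag{1}$$
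They left open whether the dependence on $1/\alpha$ can be made exactly linear.

For dense networks, a width nearly linear in the depth is enough (Buchanan et al., 2021). A pruned neuron receives only about $\alpha d$ inputs, so one might expect the best form of (1) to be $\alpha d\gtrsim L/\epsilon^2$. This leads to the following question:

> *Must a deeper network keep more weights per neuron to preserve its tangent kernel?*

The answer is no. Our contributions are as follows.

- **Upper bound.** Theorem 3.1 replaces (1) by $d\ge C(L+1/\alpha)\epsilon^{-2}\log(2/\delta)$, in the same model and with the same conclusion. This settles the open problem of Yang and Wang and improves the powers of $L$ and $\epsilon$. It also turns the product of the depth and sparsity factors into a sum.
- **Lower bound.** Theorem 3.3 gives a matching lower bound on the failure probability. The width threshold is therefore determined up to an absolute constant, with no logarithmic gap.

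### 1.1 Related Work

**Kernels of Sparse Networks.** Golubeva et al. (2021) computed the mean squared distance between the Gaussian process kernel of a sparse one-hidden-layer network and its dense limit. Pham et al. (2025) described infinite-width NTKs for more general pruning patterns using graphons. To our knowledge, (1) is the best previous finite-width bound for the NTK of deep randomly pruned networks.

**Dense Networks of Finite Width.** Arora et al. (2019) proved the bound $d\ge\tilde\Omega(L^6/\epsilon^4)$, which (1) extends. Terjék and González-Sánchez (2025a) obtained concentration for widths that grow quadratically with the layer index. Hanin and Nica (2020a) showed that the fluctuations of the diagonal NTK are governed by the ratio of depth to width.

The closest dense result is Theorem 2 of Buchanan et al. (2021). It gives normalized error $\sqrt{L/d}$, uniformly over a data manifold, up to factors polynomial in logarithms and in the manifold's dimension. For a fixed pair of inputs, our case $\alpha=1$ has this rate without those factors. Pruning introduces a new difficulty, because it destroys rotational invariance and each neuron sees a different angle between the two inputs.

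**Techniques.** From Buchanan et al. we take the use of martingales across layers, together with the contraction of angles with depth. Terjék and González-Sánchez (2025b) used reciprocal cosine distances to study the limiting angles. For dense networks, arXiv:2612.30696 also normalizes the difference of two length changes, as we do in $\Delta_4$ below.

The sign change in Lemma 4.2 is due to Hanin and Nica (2020b), who assume weights without atoms. In their log-normal limit the fourth moment of the weights appears once, and not once per layer. This anticipates the additivity proved here, although their error terms depend on the weight distribution. Littwin et al. (2020) proved a forward–backward duality for the first two moments of squared gradient norms, and Lemma 4.2 is an identity in law of this kind.

## 2 PRELIMINARIES

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for matrix norms, and $\|\cdot\|_s$ for the $L^s$ norm of a random variable. The entrywise product is $\odot$. The angle $\angle(u,u')\in[0,\pi]$ is set to $0$ if either vector vanishes. The letters $c,C$ denote positive absolute constants that may change from line to line.

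### 2.1 Problem Formulation

We use the model of Yang and Wang. Let $\sigma(t)=\max(t,0)$ and $g_0=x\in\mathbb R^{d_0}$, and set
$$f^{(h)}=(W^{(h)}\odot m^{(h)})\,g_{h-1}\quad(1\le h\le L+1),\qquad g_h=\sqrt{2/d}\ \sigma(f^{(h)})\in\mathbb R^d\quad(1\le h\le L).$$
Here $L\ge1$, and the output is the scalar $f=f^{(L+1)}$. The weights are standard Gaussian. The input layer is not pruned, so $m^{(1)}$ consists of ones. Every other mask entry equals $\alpha^{-1/2}$ with probability $\alpha\in(0,1]$ and is $0$ otherwise. All these variables are independent.

Derivatives are taken with respect to the weights, using $\dot\sigma(t)=\mathbb I(t>0)$. The NTK of the pruned network is
$$\tilde\Theta(x,x')=\sum_{h=1}^{L+1}\tilde\Theta_h(x,x'),\qquad \tilde\Theta_h(x,x')=\Big\langle\frac{\partial f(x)}{\partial W^{(h)}},\frac{\partial f(x')}{\partial W^{(h)}}\Big\rangle .$$

Both $\tilde\Theta$ and the dense limit $\Theta_\infty$ are positively homogeneous of degree one in each input. We therefore take $|x|=|x'|=1$ in all proofs. Put $\psi(\theta)=(\sin\theta-\theta\cos\theta)/\pi$. For a standard Gaussian vector $w$ and $\varphi=\angle(u,u')$, the arc-cosine formula (Cho and Saul, 2009) states that
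$$2\,\mathbb E\,\sigma(w^\top u)\sigma(w^\top u')=|u||u'|\,(\cos\varphi+\psi(\varphi)).\tag{2}$$
With $\theta_0=\angle(x,x')$ and $\Theta^{(0)}=\cos\theta_0$, the dense limit is $\Theta_\infty=\Theta^{(L)}$, where
$$\cos\theta_{h+1}=\cos\theta_h+\psi(\theta_h),\qquad \Theta^{(h+1)}=(1-\theta_h/\pi)\,\Theta^{(h)}+\cos\theta_{h+1}.\tag{3}$$
In the notation of Yang and Wang, $\Sigma^{(h)}=\cos\theta_h$ and $\dot\Sigma^{(h+1)}=1-\theta_h/\pi$. In particular, $\Theta_\infty(x,x)=L+1$.

Let $\mathcal F_h$ be generated by the first $h$ layers. We write $\mathbb E_h$, $\mathbb P_h$ and $\|\cdot\|_{s,h}$ for expectation, probability and $L^s$ norm given $\mathcal F_h$. A prime marks a quantity evaluated at $x'$.

When $h$ is fixed, $a=Mw$ denotes a generic row of layer $h+1$. Here $w$ is standard Gaussian and $M$ is the diagonal matrix of the mask row, with $M=I$ for $h=0$. We set $\mu_j=M_{jj}^2$, so $\mathbb E\mu_j=1$. An extra subscript $i$ marks the copy of a quantity built from row $i$. These copies are i.i.d. given $\mathcal F_h$.

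Let $J_h$ be the Jacobian of $g_h$ with respect to all weights, so $J_0=0$, and let $Q_h=MJ_hJ_h'^\top M$. The NTK of the pre-activation $a^\top g_h$ is
$$Y_h=w^\top Q_hw+\langle Mg_h,Mg_h'\rangle .$$
Thus $Y_L=\tilde\Theta(x,x')$, and $Y_h$ is the NTK of the same model with $h$ hidden layers. Averaging first over $w$ and then over $M$ gives
$$\bar Y_h=\operatorname{Tr}Q_h+\langle Mg_h,Mg_h'\rangle,\qquad \tau_h=\operatorname{Tr}(J_hJ_h'^\top)+\langle g_h,g_h'\rangle .$$
Define
$$X_h=2\,\mathbb I(a^\top g_h>0,\ a^\top g_h'>0)\,Y_h,\qquad X_h^\circ=2\sigma(a^\top g_h)\sigma(a^\top g_h').$$
Row $i$ of $J_{h+1}$ is $\sqrt{2/d}\,\dot\sigma(f_i^{(h+1)})\nabla f_i^{(h+1)}$. Hence
$$\tau_{h+1}=\frac1d\sum_i(X_{h,i}+X^\circ_{h,i}),\qquad \bar Y_{h+1}=\frac1d\sum_i\mu_i(X_{h,i}+X^\circ_{h,i}),\tag{4}$$
where the $\mu_i$ belong to a row of layer $h+2$.

Finally, we define the expected number of weights kept per neuron and the *effective width* by
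$$k=\alpha d,\qquad n=\frac d{L+1/\alpha}.$$
In the proofs, $r\ge2$ is an even integer and $\eta=\sqrt{r/n}$. Then
$$\sqrt{r/k}\le\eta,\qquad \sqrt{rL/d}\le\eta .\tag{5}$$
We always assume $\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0$. In particular $r\le k\le d$, and $k$ exceeds any required absolute constant.

## 3 MAIN RESULTS

**Upper Bound.** The normalized error has a Gaussian tail whose scale is set by the effective width.

**Theorem 3.1 (Concentration of the pruned NTK).** *There is an absolute constant $c>0$ with the following property. For all $L,d,d_0\ge1$, all $\alpha,\epsilon\in(0,1]$, and all fixed inputs with $|x|,|x'|\le1$,*
$$\mathbb P\Big[\,|\tilde\Theta(x,x')-\Theta_\infty(x,x')|>(L+1)\epsilon\,\Big]\le2\exp\Big(-\frac{c\,\epsilon^2d}{L+1/\alpha}\Big).$$
*In particular, for $\delta\in(0,1)$, the error is at most $(L+1)\epsilon$ with probability at least $1-\delta$ whenever*
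$$d\ \ge\ \frac1c\Big(L+\frac1\alpha\Big)\frac{\log(2/\delta)}{\epsilon^2}.$$

**Remark 3.2.** Up to a factor of two, this condition splits into $d\gtrsim L\epsilon^{-2}\log(2/\delta)$ and $k\gtrsim\epsilon^{-2}\log(2/\delta)$. The first does not involve pruning, and the second does not involve depth. For fixed $\epsilon$ and $\delta$, a constant number of weights per neuron is therefore enough, even when the depth is a small constant multiple of the width. Condition (1) requires $k\gtrsim\max\{L^6,\,L\sqrt d\}$.

**Lower Bound.** The exponent in Theorem 3.1 has the correct order.

**Theorem 3.3 (Matching tail).** *There are absolute constants $c_1,C_1>0$ such that, if $d\ge C_1(L+1/\alpha)$, $0<\epsilon\le1/16$ and $|x|=1$, then*
$$\mathbb P\Big[\,\tilde\Theta(x,x)-\Theta_\infty(x,x)>(L+1)\epsilon\,\Big]\ge c_1\exp\Big(-\frac{C_1\epsilon^2d}{L+1/\alpha}\Big).$$

Let $d^*(L,\alpha,\epsilon,\delta)$ be the least integer with the following property: for every $d\ge d^*$ and every fixed pair of inputs in the unit ball, the error is at most $(L+1)\epsilon$ with probability at least $1-\delta$.

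**Corollary 3.4 (The optimal width).** *There is an absolute constant $\delta_0>0$ such that, for all $L\ge1$, $\alpha\in(0,1]$, $\epsilon\in(0,1/16]$ and $\delta\in(0,\delta_0]$,*
$$c\Big(L+\frac1\alpha\Big)\frac{\log(1/\delta)}{\epsilon^2}\ \le\ d^*(L,\alpha,\epsilon,\delta)\ \le\ C\Big(L+\frac1\alpha\Big)\frac{\log(1/\delta)}{\epsilon^2}.$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take $d=\lfloor(L+1/\alpha)\log(1/\delta)/(2C_1\epsilon^2)\rfloor$. If $\delta_0$ is small, Theorem 3.3 applies and gives failure probability at least $c_1\sqrt\delta>\delta$. ∎

## 4 THE KERNEL AT A SINGLE INPUT

This section treats $x=x'$. The proofs, including that of Theorem 3.3, are in Appendix B.

A mask perturbs the variance of one pre-activation by about $k^{-1/2}$. These perturbations are centered and conditionally independent across neurons. They average out in the next layer, so the sparsity term does not accumulate with depth.

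**Proposition 4.1.** *For $0\le h\le L$, both $\big\||g_h|^2-1\big\|_r$ and $\big\||Mg_h|^2-1\big\|_r$ are at most $C\eta$.*

The output layer contributes $\tilde\Theta_{L+1}(x,x)=|Mg_L|^2$ to the kernel. The next lemma transfers the bound on this term to every other layer.

**Lemma 4.2.** *The random variables $\tilde\Theta_1(x,x),\dots,\tilde\Theta_{L+1}(x,x)$ all have the same distribution.*

Apply both results to the network with $h$ hidden layers and use the triangle inequality. This gives
$$\|Y_h-(h+1)\|_r\le C(h+1)\eta\qquad\text{for }x=x'\text{ and }0\le h\le L.\tag{6}$$
The lower bound follows from (6) with $r=2$ and a change of measure. We increase the variance either of the kept output weights or of all hidden pre-activations.

## 5 THE KERNEL AT A PAIR OF INPUTS

This section gives the ingredients of Theorem 3.1. The complete proof is in Appendix C.

### 5.1 Analyzing the Forward Propagation

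We distinguish the angle between the activations from the *local angle* seen by one neuron:
$$\hat\theta_h=\angle(g_h,g_h'),\qquad\varphi_h=\angle(Mg_h,Mg_h').$$

**Theorem 5.1.** *There is an absolute constant $r_0$ such that the following holds when $r\ge r_0$ is a multiple of $8$. With probability at least $1-3e^{-r}$, for all $0\le h\le L$,*
$$|\hat\theta_h-\theta_h|\le\frac{C\eta}{h+1},\qquad\|\varphi_h-\theta_h\|_{4/3,h}\le\frac{C\eta}{h+1}.$$

When $k$ is constant, a constant fraction of the neurons have atypical masks, so we cannot take a union bound over neurons. Nor can we discard those neurons, because their fraction may be far larger than $1/L$.

We control them using a simple fact: a nonzero local angle requires at least two active incoming connections. For the neuron to have a very small input, both connections must then carry very small activations. This gives the integrability needed for the $L^{4/3}$ bound.

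### 5.2 Analyzing the Gradients

We follow the scalar $\tau_h$ forward through (4). The concentration (6) forces $Q_h$ to have a small operator norm.

**Proposition 5.2.** *For all unit vectors $x,x'$ and $0\le h\le L$,*
$$\|Y_h\|_r\le2(h+1),\qquad\|Y_h-\bar Y_h\|_r\le C(h+1)\eta,\qquad\big\|\,\|Q_h\|_{\rm op}\big\|_r\le C(h+1)\eta .$$

The two gates of a neuron depend on only two directions of $w$. Their correlation with $Y_h$ is therefore controlled by this operator norm. Write $\mathbb E_w$ for expectation over $w$ alone.

**Lemma 5.3.** $\ \big|\mathbb E_wX_h-(1-\varphi_h/\pi)\bar Y_h\big|\le\frac4\pi\,\varphi_h\|Q_h\|_{\rm op}$.

The factor $h+1$ in Proposition 5.2 cancels against the decay of the angles. Each layer thus adds a drift error of order $\eta$, and the total error is of order $(L+1)\eta$.

## 6 DISCUSSION AND FUTURE WORK

We have shown that the NTK of a randomly pruned ReLU network concentrates at the effective width $d/(L+1/\alpha)$, and that this cannot be improved.

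Like the theorem of Yang and Wang, our results concern initialization, fixed inputs, an unpruned input layer, and masks that are independent of the weights. A union bound extends Theorem 3.1 to all pairs from $N$ data points, with $\log(2/\delta)$ replaced by $\log(2N^2/\delta)$. We do not address uniformity over a continuum of inputs or the movement of the kernel during training. It would be interesting to know how many weights per neuron those stronger properties require.

# Supplementary Materials

## A AUXILIARY RESULTS

### A.1 Probability

For $Z\sim\mathcal N(0,1)$ and an integer $s\ge1$, we often use $\|Z^2\|_s=((2s-1)!!)^{1/s}\le s$. The first two lemmas are variants of standard moment inequalities (compare Latała, 1997, and Rio, 2009). We prove them in a form that requires control of only finitely many moments.

**Lemma A.1.** *Let $\beta\in(0,1]$, and let $q$ be even with $2\le q\le\beta d$. Let $V_1,\dots,V_d$ be i.i.d. with $\|V_1\|_s\le sB$ for all integers $2\le s\le q$. Let $b_i$ be i.i.d. Bernoulli$(\beta)$, independent of the $V_i$. Then*
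$$\Big\|\frac1{\beta d}\sum_ib_iV_i-\mathbb EV_1\Big\|_q\le CB\sqrt{\frac q{\beta d}} .$$

*Proof.* Put $T_i=b_iV_i-\beta\,\mathbb EV_1$. Then $\mathbb ET_i=0$, and $\mathbb E|T_i|^s\le\beta(2sB)^s\le\beta\,s!\,(2eB)^s$ for $2\le s\le q$. The moment $\mathbb E(\sum_iT_i)^q$ is $q!$ times the coefficient of $t^q$ in $(\sum_{s=0}^qt^s\,\mathbb ET_1^s/s!)^d$. Choose $t$ with $2eBt=\frac12\sqrt{q/(\beta d)}\le\frac12$. Then
$$\mathbb E\Big(\sum_iT_i\Big)^q\le q!\,t^{-q}\Big(1+\beta\sum_{s\ge2}(2eBt)^s\Big)^d\le(q/t)^q\,e^{q/2}.$$
Take $q$-th roots and divide by $\beta d$. ∎

**Lemma A.2.** *Let $D_{h+1}$ be $\mathcal F_{h+1}$-measurable with $\mathbb E_hD_{h+1}=0$. Suppose that $\|D_{h+1}\|_{s,h}\le\sqrt s\,B_h$ for all even $s\le r$, where $B_h$ is $\mathcal F_h$-measurable. Then*
$$\Big\|\max_l\Big|\sum_{h<l}D_{h+1}\Big|\Big\|_r\le C\Big(r\sum_h\|B_h\|_r^2\Big)^{1/2}.$$

*Proof.* Let $S$ be the sum of the increments before $D=D_{h+1}$, and let $D^*$ be a conditionally independent copy of $D$. Jensen's inequality and symmetry give
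$$\mathbb E_h(S+D)^r\le\mathbb E_h(S+D-D^*)^r\le\sum_{j=0}^{r/2}\binom r{2j}S^{r-2j}(8jB_h^2)^j .$$
We have $\binom r{2j}=\binom{r/2}j\prod_{i=0}^{j-1}\frac{r-2i-1}{2i+1}\le\binom{r/2}j\frac{r^j}{j!}$ and $j^j\le e^jj!$. The sum is therefore at most $(S^2+8erB_h^2)^{r/2}$. The triangle inequality in $L^{r/2}$ gives $\|S+D\|_r^2\le\|S\|_r^2+8er\|B_h\|_r^2$. Iterate, and apply Doob's maximal inequality. ∎

**Lemma A.3.** *Let $w$ be standard Gaussian and put $\chi(Q)=w^\top Qw-\operatorname{Tr}Q$. For real matrices $A,B$ of the same size and even $r$,*
$$\mathbb E\,\chi(AB^\top)^r\le\tfrac12\,\mathbb E\,\chi(AA^\top)^r+\tfrac12\,\mathbb E\,\chi(BB^\top)^r .$$

*Proof.* The first cumulant of $\chi(Q)$ is zero. For $j\ge2$, the $j$-th cumulant is $\kappa_j(Q)=2^{j-1}(j-1)!\operatorname{Tr}S^j$, where $S$ is the symmetric part of $Q$. For $Q=AB^\top$, Hölder's inequality for the Schatten norms gives
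$$|\operatorname{Tr}S^j|\le\|AB^\top\|_{S_j}^j\le\|A\|_{S_{2j}}^j\|B\|_{S_{2j}}^j=\sqrt{\operatorname{Tr}[(AA^\top)^j]\operatorname{Tr}[(BB^\top)^j]}.$$
Hence $|\kappa_j(AB^\top)|\le\sqrt{\kappa_j(AA^\top)\kappa_j(BB^\top)}$, and both cumulants on the right are nonnegative. The $r$-th moment is a sum of products of cumulants over the partitions of $\{1,\dots,r\}$. Apply $\sqrt{st}\le(s+t)/2$ to each product. ∎

### A.2 The Limiting Angles

Define $\Gamma(\theta)=\psi(\theta)/(1-\cos\theta)$, with $\Gamma(0)=0$. For $\lambda\ge1/2$, put
$$\operatorname{ang}(\lambda)=2\arcsin\frac1{2\lambda},\qquad F(\lambda)=\frac\lambda{\sqrt{1-\Gamma(\operatorname{ang}\lambda)}}.$$
For $x\ne x'$, let $\lambda_h=1/(2\sin(\theta_h/2))$. Then (3) reads $\lambda_{h+1}=F(\lambda_h)$.

**Lemma A.4.** *The function $\Gamma$ is Lipschitz on $[0,\pi]$, and $c\theta\le\Gamma(\theta)\le2\theta/(3\pi)$. The function $F$ is $1$-Lipschitz, and $F(\lambda)\ge\lambda+c$. Consequently $\lambda_h$ is increasing, $\lambda_h\ge c(h+1)$, and $\theta_h\le C/(h+1)$.*

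*Proof.* The ratio $\Gamma(\theta)/\theta$ extends to a smooth positive function on $[0,\pi]$. This gives the Lipschitz property and the lower bound. The upper bound is equivalent to $\theta-3\sin\theta/(2+\cos\theta)\ge0$. This expression vanishes at $0$ and has derivative $(1-\cos\theta)^2/(2+\cos\theta)^2\ge0$.

In the variable $s=1-\cos\theta=1/(2\lambda^2)$, the map $F$ becomes $s\mapsto s-\psi(\theta)=s(1-\Gamma(\theta))$. Its derivative in $s$ is $1-\theta/\pi$. Therefore
$$F'(\lambda)=\frac{1-\theta/\pi}{(1-\Gamma(\theta))^{3/2}}\in[0,1],$$
because $(1-\Gamma)^{3/2}\ge1-\frac32\Gamma\ge1-\theta/\pi$. Finally, $F(\lambda)-\lambda\ge\lambda\Gamma(\theta)/2\ge c$, since $\lambda\theta\ge1$. ∎

## B SINGLE-INPUT ANALYSIS (Proof of Theorem 3.3)

### B.1 Proof of Proposition 4.1: The Norms of the Activations

Write $P_h=|Mg_h|^2$, so $P_0=1$. Given $\mathcal F_h$, the variables $V_i=2\sigma(a_i^\top g_h)^2$ are i.i.d. with mean $|g_h|^2$. They satisfy $\|V_i\|_{s,h}\le2s\|P_h\|_{r,h}$ for integers $s\le r$. Moreover,
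$$|g_{h+1}|^2=\frac1d\sum_iV_i,\qquad P_{h+1}=\frac1d\sum_i\mu_iV_i .$$
Lemma A.1, with $\beta=1$ and with $\beta=\alpha$, gives for even $s\le r$
$$\big\||g_{h+1}|^2-|g_h|^2\big\|_{s,h}\le C\sqrt{s/d}\,\|P_h\|_{r,h},\qquad\big\|P_{h+1}-|g_h|^2\big\|_r\le C\sqrt{r/k}\,\|P_h\|_r .$$

Suppose that $\|P_l\|_r\le2$ for all $l\le h$. Lemma A.2 and the first estimate give $\||g_l|^2-1\|_r\le C\sqrt{rL/d}\le C\eta$ for $l\le h+1$. The second estimate then gives $\|P_{h+1}-1\|_r\le C\eta$. These constants do not depend on $h$. For small $\eta_0$ we obtain $\|P_{h+1}\|_r\le2$, which closes the induction. ∎

### B.2 Proof of Lemma 4.2: All Layers Have the Same Law

Let $\Xi^{(1)},\dots,\Xi^{(L)}$ be diagonal matrices with i.i.d. Bernoulli$(1/2)$ entries, independent of the weights and masks. Consider the linear network
$$\bar g_0=x,\qquad\bar f^{(h)}=(W^{(h)}\odot m^{(h)})\bar g_{h-1},\qquad\bar g_h=\sqrt{2/d}\ \Xi^{(h)}\bar f^{(h)},$$
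with output $\bar f=\bar f^{(L+1)}$. Put $\bar\Theta_h=\|\partial\bar f/\partial W^{(h)}\|_F^2$.

The output is linear in $W^{(h)}$, with coefficients independent of $W^{(h)}$. Hence
$$\mathbb E\cos(t\bar f)=\mathbb E\exp(-t^2\bar\Theta_h/2)\qquad\text{for all }t\in\mathbb R .$$
The left side does not depend on $h$. By uniqueness of Laplace transforms, all $\bar\Theta_h$ have the same law.

We now couple this network to a ReLU network. Using $\operatorname{sgn}0=1$, define
$$S^{(h)}=\operatorname{diag}(\operatorname{sgn}\bar f^{(h)})\,(2\Xi^{(h)}-I)\quad(1\le h\le L),\qquad S^{(0)}=I,\qquad S^{(L+1)}=1 .$$
Given all weights, all masks and $\Xi^{(1)},\dots,\Xi^{(h-1)}$, the signs in $S^{(h)}$ are independent and uniform. The whole family of signs is therefore independent of $(W,m)$. With $\hat W^{(h)}=S^{(h)}W^{(h)}S^{(h-1)}$, the pair $(\hat W,m)$ has the same law as $(W,m)$.

By induction, the ReLU network with weights $\hat W$ has $f^{(h)}=S^{(h)}\bar f^{(h)}$ and $g_h=S^{(h)}\bar g_h$. Its gate at neuron $i$ of layer $h$ is $\Xi^{(h)}_{ii}\,\mathbb I(\bar f^{(h)}_i\ne0)$.

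The derivative $\partial f/\partial\hat W^{(h)}_{ij}$ equals $m^{(h)}_{ij}g_{h-1,j}$ times a sum over paths from that neuron to the output. Each term is a product of gates, masked weights and factors $\sqrt{2/d}$. Along every path the signs multiply to $S^{(h)}_{ii}$.

It remains to remove the indicators $\mathbb I(\bar f_i^{(l)}\neq0)$. Almost surely, a pre-activation is nonzero whenever some kept edge brings it a nonzero input. Suppose $m^{(h)}_{ij}\bar g_{h-1,j}\ne0$, and take a path whose edges are all kept and whose entries of $\Xi$ all equal $1$. Then every pre-activation along the path is nonzero, so the indicators change no term.

The two networks thus have the same derivatives up to sign. Hence $\tilde\Theta_h(x,x)=\bar\Theta_h$ almost surely under this coupling. ∎

### B.3 Proof of Theorem 3.3: The Change of Measure

Put $T=\tilde\Theta(x,x)/(L+1)-1$ and $t=4\max(\epsilon,n^{-1/2})$. For large $C_1$ we have $t\le1/4$, and (6) with $r=2$ gives $\|T\|_2\le Cn^{-1/2}$. We construct a probability measure $\mathbb Q$, with density $\mathcal L$ relative to $\mathbb P$, such that
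$$\mathbb E_{\mathbb Q}T\ge t/2,\qquad\mathbb E\mathcal L^4\le e^{Cnt^2}.\tag{7}$$
Let $\ell_s$ be the density of $\mathcal N(0,1+s)$ relative to $\mathcal N(0,1)$. For $0\le s\le1/4$,
$$\mathbb E\,\ell_s(Z)^4=(1+s)^{-3/2}(1-3s)^{-1/2}\le1+Cs^2 .$$

*Case $1/\alpha\ge L$.* Let $\mathcal L$ be the product of $\ell_t(W^{(L+1)}_j)$ over the kept output weights. Since $k\le2n$,
$$\mathbb E\mathcal L^4\le(1+C\alpha t^2)^d\le e^{2Cnt^2}.$$
Under $\mathbb P$, each $\tilde\Theta_h(x,x)$ has mean $\mathbb E|Mg_L|^2=1$. For $h\le L$ it is a quadratic form in the kept output weights, while $\tilde\Theta_{L+1}$ does not depend on their values. Hence $\mathbb E_{\mathbb Q}T=tL/(L+1)\ge t/2$.

*Case $L>1/\alpha$.* Put $s=t/L$. For row $i$ of hidden layer $h+1$, let $\nu_i$ be the unit vector along $M_ig_h$, or a fixed unit vector if $M_ig_h=0$. Let $\mathcal L$ be the product of $\ell_s(w_i^\top\nu_i)$ over all $Ld$ hidden rows. Under $\mathbb P$, the arguments $w_i^\top\nu_i$ are i.i.d. standard Gaussian. Since $d/L\le2n$,
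$$\mathbb E\mathcal L^4\le e^{CLds^2}\le e^{2Cnt^2}.$$

Under $\mathbb Q$, each mask keeps its law and remains independent of earlier layers. Given the mask and the earlier layers, a hidden row $w$ is centered Gaussian with covariance $I+s\nu\nu^\top$. Here $Y_h$ is even in $w$ and $Q_h\succeq0$. Also, $Y_h=0$ when $Mg_h=0$, because the rows of $J_h$ vanish wherever $g_h$ does.

Averaging over $w$ under $\mathbb Q$ therefore gives at least $\bar Y_h$ for $X_h$, and exactly $(1+s)|Mg_h|^2$ for $X_h^\circ$. By (4),
$$\mathbb E_{\mathbb Q}|g_h|^2=(1+s)^h,\qquad\mathbb E_{\mathbb Q}\tau_{h+1}\ge\mathbb E_{\mathbb Q}\tau_h+(1+s)^{h+1}.$$
The law of the output layer is unchanged. Thus $\mathbb E_{\mathbb Q}Y_L=\mathbb E_{\mathbb Q}\tau_L\ge\sum_{h=0}^L(1+sh)=(L+1)(1+t/2)$.

So (7) holds in both cases. Hölder's inequality gives
$$t/2\le\mathbb E[\mathcal LT]\le\epsilon+\|\mathcal L\|_4\,\|T\|_2\,\mathbb P[T>\epsilon]^{1/4}.$$
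Since $t/2-\epsilon\ge n^{-1/2}$ and $nt^2\le16(n\epsilon^2+1)$, we obtain $\mathbb P[T>\epsilon]\ge ce^{-Cn\epsilon^2}$. ∎

## C TWO-INPUT ANALYSIS (Proof of Theorem 3.1)

### C.1 Proof of the Main Result

We use Theorem 5.1, Proposition 5.2 and Lemma 5.3, which are proved in the following subsections. Let $r\ge r_0$ be a multiple of $8$, and let $\mathcal A$ be the event of Theorem 5.1. For $0\le h<L$, define
$$D_{h+1}=\frac1d\sum_iX_{h,i}-\mathbb E_hX_h,\qquad R_h=\mathbb E_hX_h-\Big(1-\frac{\theta_h}\pi\Big)\tau_h,\qquad I_{h+1}=\langle g_{h+1},g'_{h+1}\rangle-\cos\theta_{h+1}.$$
Subtracting (3) from (4) gives
$$\tau_{h+1}-\Theta^{(h+1)}=(1-\theta_h/\pi)(\tau_h-\Theta^{(h)})+D_{h+1}+R_h+I_{h+1}.$$
We have $\tau_0=\Theta^{(0)}$. With the deterministic weights $b_h=\prod_{l=h+1}^{L-1}(1-\theta_l/\pi)\in[0,1]$, it follows that
$$\tilde\Theta-\Theta_\infty=(Y_L-\bar Y_L)+(\bar Y_L-\tau_L)+\sum_{h=0}^{L-1}b_h(D_{h+1}+R_h+I_{h+1}).\tag{8}$$

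*The output layer.* Proposition 5.2 gives $\|Y_L-\bar Y_L\|_r\le CL\eta$. For $h=L-1$ and integers $2\le s\le r$, we have $\|X_h+X_h^\circ\|_{s,h}\le sB$, where
$$B=\|Y_h\|_{r,h}+\big\||Mg_h|^2+|Mg_h'|^2\big\|_{r,h},\qquad\|B\|_r\le CL .$$
Apply Lemma A.1 to both sums in (4), which have the same conditional mean. This gives $\|\bar Y_L-\tau_L\|_r\le CL\sqrt{r/k}\le CL\eta$.

*The martingale.* Since $|X_h|\le2|Y_h|$, Lemma A.1 gives $\|D_{h+1}\|_{s,h}\le C\sqrt{s/d}\,\|Y_h\|_{r,h}$ for even $s\le r$. By Lemma A.2 and Proposition 5.2,
$$\Big\|\sum_hb_hD_{h+1}\Big\|_r\le CL\sqrt{rL/d}\le CL\eta .$$

*The drift.* Since $\tau_h=\mathbb E_h\bar Y_h$, Lemma 5.3 and Hölder's inequality give
$$|R_h|\le\|\varphi_h-\theta_h\|_{4/3,h}\,\|\bar Y_h\|_{4,h}+2\|\varphi_h\|_{4/3,h}\,\big\|\,\|Q_h\|_{\rm op}\big\|_{4,h}.$$
On $\mathcal A$, by Lemma A.4, the right side is at most
$$\frac{C\eta}{h+1}\|Y_h\|_{r,h}+\frac C{h+1}\big\|\,\|Q_h\|_{\rm op}\big\|_{r,h}.$$
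Proposition 5.2 now gives $\|\mathbb I_{\mathcal A}R_h\|_r\le C\eta$.

*The inner products.* We have
$$|I_h|\le\big||g_h|^2-1\big|+\big||g_h'|^2-1\big|+|\hat\theta_h-\theta_h|.$$
Hence $\|\mathbb I_{\mathcal A}I_h\|_r\le C\eta$ by Proposition 4.1.

Inserting these estimates in (8) gives $\|\mathbb I_{\mathcal A}(\tilde\Theta-\Theta_\infty)\|_r\le CL\eta$. By Markov's inequality, there is an absolute constant $C_2$ such that
$$\mathbb P\big[|\tilde\Theta-\Theta_\infty|>C_2(L+1)\eta\big]\le4e^{-r}.\tag{9}$$

It remains to choose $r$. Put $c_2=\min(\eta_0,1/C_2)$, and let $r$ be the largest multiple of $8$ not exceeding $c_2^2\epsilon^2n$. If $r\ge r_0$, then $\eta\le c_2\epsilon$ and (9) applies. Otherwise $c_2^2\epsilon^2n\le r_0+8$, and we bound the probability by $1$.

In both cases the failure probability is at most $C\exp(-c_2^2\epsilon^2n)$. Since it is also at most $1$, we may replace the prefactor by $2$ after decreasing the constant in the exponent. ∎

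### C.2 Proof of Theorem 5.1: Forward Propagation

If $x=x'$, all the angles vanish. Assume from now on that $x\ne x'$.

#### C.2.1 Regular Layers

We will define decreasing events $G_h\in\mathcal F_h$, with $G_0$ the whole space. On $G_h$, the vectors $g_h,g_h'$ are nonzero and have different directions. On this event we set, often dropping the index $h$,
$$p=\frac{g_h}{|g_h|},\qquad p'=\frac{g_h'}{|g_h'|},\qquad\rho_h=|p-p'|=2\sin\frac{\hat\theta_h}2,\qquad v=\frac{p-p'}{\rho_h}.$$
Let $z_j=p_j^2+p_j'^2+v_j^2$, so that $\sum_jz_j=3$. Write $u=Mp$ and $u'=Mp'$, and define
$$U=\frac{2|u||u'|(1-\cos\varphi_h)}{\rho_h^2}=|Mv|^2-\frac{(|u|-|u'|)^2}{\rho_h^2},\qquad\gamma_h=\mathbb E_h[U\,\Gamma(\varphi_h)].\tag{10}$$
Since $0\le U\le|Mv|^2$, Lemma A.4 gives $0\le\gamma_h\le2/3$.

For $h<L$, let $y=g_{h+1}/|g_h|$ and $y'=g'_{h+1}/|g_h'|$. Thus $y_i=\sqrt{2/d}\,\sigma(a_i^\top p)$. Define $\Delta=(\Delta_1,\dots,\Delta_4)$ by
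$$\Delta_1=|y|^2-1,\quad\Delta_2=|y'|^2-1,\quad\Delta_3=\frac{|y-y'|^2}{\rho_h^2}-(1-\gamma_h),\quad\Delta_4=\frac{|y|^2-|y'|^2}{\rho_h}.$$
By (2), $\mathbb E_h\Delta=0$. If $|\Delta|\le1/10$, then $y,y'\neq0$, and the law of cosines gives
$$\frac{\rho_{h+1}^2}{\rho_h^2}=\frac{1-\gamma_h+\Delta_3-\Delta_4^2/(|y|+|y'|)^2}{\sqrt{(1+\Delta_1)(1+\Delta_2)}}\ \ge\ \frac19 .\tag{11}$$

To measure small positive activations, let $\omega(t)=\min(1/t,L)^{4/5}$ for $t>0$, and $\omega(t)=0$ for $t\le0$. This function is nonincreasing on $(0,\infty)$, and
$$\omega(st)\le\max(1,s^{-4/5})\,\omega(t)\qquad(s>0).\tag{12}$$

**Definition C.1.** A hidden layer is *regular* if the following conditions hold.

- **(R1)** $\sum_jz_j^4\le(r/d)^3$.
- **(R2)** At least $d/8$ indices satisfy $\sqrt d\,p_j\ge1/2$, and likewise for $p'$.
- **(R3)** $\frac1d\sum_j\omega(\sqrt d\,p_j)\le k$, and likewise for $p'$.

The event $G_{h+1}$ occurs when $G_h$ occurs, $|\Delta|\le1/10$ at step $h$, and layer $h+1$ is regular.

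#### C.2.2 Bounding the Local Angle

Define the distortion caused by a mask as
$$\zeta=\max\Big\{\big||u|^2-1\big|,\ \big||u'|^2-1\big|,\ \big||Mv|^2-1\big|,\ |\langle Mv,u+u'\rangle|\Big\}.$$

**Lemma C.2.** *On $G_h$, with $\rho^*=\rho_h+1/L$, the following hold.*

- *(a) $\|\zeta\|_{4,h}\le C\eta$.*
- *(b) $\mathbb E_h\,\omega(|u|)\le9$ and $\mathbb E_h\,\omega(|u'|)\le9$.*
- *(c) $\|\varphi_h-\hat\theta_h\|_{4/3,h}\le C\eta\rho^*$.*
- *(d) $|\gamma_h-\Gamma(\hat\theta_h)|\le C\eta\rho^*$.*

*Proof.* For $h=0$ we have $M=I$, and all four claims are immediate. Let $h\ge1$. Then $p,p'$ have nonnegative entries, so $\varphi_h,\hat\theta_h\le\pi/2$.

(a) Since $\langle v,p+p'\rangle=0$, each quantity in $\zeta$ has the form $|\sum_j(\mu_j-1)t_j|$ with $|t_j|\le z_j$. By Hölder's inequality and (R1),
$$\sum_jz_j^2\le\Big(\sum_jz_j\Big)^{2/3}\Big(\sum_jz_j^4\Big)^{1/3}\le\frac{3r}d .$$
Also $\mathbb E(\mu_j-1)^2\le\alpha^{-1}$ and $\mathbb E(\mu_j-1)^4\le\alpha^{-3}$. The fourth moment of each quantity is therefore at most $(r/k)^3+27(r/k)^2\le28\eta^4$.

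(b) By (R2), $4k|u|^2$ dominates a binomial variable with mean at least $k/8$. The Chernoff bound gives
$$\mathbb P_h[\,|u|<1/8\,]\le e^{-k/64}.\tag{13}$$
This event is decreasing in the mask. Hence (13) remains true after conditioning on any given entries being kept.

If entry $j$ is kept and $p_j>0$, then $|u|\ge\sqrt d\,p_j/\sqrt k$. By (12),
$$\omega(|u|)\le k^{2/5}\,\omega(\sqrt d\,p_j).\tag{14}$$
Such an index exists whenever $u\ne0$. Summing over it and using (13) and (R3), we get
$$\mathbb E_h\,\omega(|u|)\le8+k^{2/5}\alpha\,e^{-k/64}\sum_j\omega(\sqrt d\,p_j)\le8+k^3e^{-k/64}\le9 .$$
The same argument applies to $u'$.

(c) We have $|u|^2-|u'|^2=\rho_h\langle Mv,u+u'\rangle$. If $\zeta\le1/2$, the second expression for $U$ in (10) therefore gives $|U-1|\le2\zeta$. If $\zeta>1/2$, the same bound follows from $0\le U\le1+\zeta$. Thus, for every mask,
$$|U-1|\le2\zeta .\tag{15}$$
When $\zeta\le1/2$, we have $2\sin(\varphi_h/2)=\rho_h\sqrt{U/(|u||u'|)}$. Both angles are at most $\pi/2$, so in this case $|\varphi_h-\hat\theta_h|\le C\rho_h\zeta$.

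For a general mask, put $R=\max(|u|,|u'|)$. Let $\Phi=\min(L,1/R)$ if $\varphi_h\ne0$ and $R<1/8$, and let $\Phi=0$ otherwise. For nonzero $u,u'$ we have $\big|u/|u|-u'/|u'|\big|\le2|u-u'|/R$. Consequently, when $\varphi_h\ne0$,
$$\varphi_h\le\pi\min\Big(1,\frac{\rho_h|Mv|}R\Big)\le\pi\Big(\rho_h|Mv|+\frac1L\Big)\min\Big(L,\frac1R\Big)\le\pi\rho^*\sqrt{1+\zeta}\,(8+\Phi).$$
We use this when $\zeta>1/2$, where $\sqrt{1+\zeta}\le C\zeta$. Together with $\hat\theta_h\le\pi\rho_h/2$ and the previous case, it gives, for every mask,
$$|\varphi_h-\hat\theta_h|\le C\rho^*\big(\zeta+\sqrt{1+\zeta}\ \Phi\big).\tag{16}$$

If $\varphi_h\ne0$, there are *distinct* kept indices $j,l$ with $p_j>0$ and $p_l'>0$. Indeed, otherwise one of $u,u'$ vanishes, or both are positive multiples of the same coordinate vector. Applying (14) to $u$ and to $u'$ gives
$$\Phi^{8/5}\le k^{4/5}\sum_{j\ne l}\mathbb I(j,l\text{ kept},\ |u|<1/8)\ \omega(\sqrt d\,p_j)\,\omega(\sqrt d\,p_l').$$
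By (13) and (R3),
$$\mathbb E_h\Phi^{8/5}\le k^{4/5}\alpha^2e^{-k/64}(dk)^2\le k^5e^{-k/64}.$$
Since $k$ is large, $\|\Phi\|_{8/5,h}\le k^{-1/2}\le\eta$. Hölder's inequality with $\frac34=\frac18+\frac58$ now gives
$$\big\|\sqrt{1+\zeta}\,\Phi\big\|_{4/3,h}\le\|1+\zeta\|_{4,h}^{1/2}\,\|\Phi\|_{8/5,h}\le C\eta .$$
Claim (c) follows from (16) and (a).

(d) By Lemma A.4, (15), (a) and (c),
$$|\gamma_h-\Gamma(\hat\theta_h)|\le C\|U\|_{4,h}\|\varphi_h-\hat\theta_h\|_{4/3,h}+\Gamma(\hat\theta_h)\,\mathbb E_h|U-1|\le C\eta\rho^* .\qquad∎$$

#### C.2.3 Propagating Regularity

For $z\in\mathbb R^d$, define $[z]=\|\sum_j\varepsilon_j\mu_jz_j\|_r$. Here $z$ is held fixed, and the norm is over a fresh pruning mask and independent uniform signs $\varepsilon_j$. Expanding the $r$-th power shows that $[z]$ is nondecreasing in each $|z_j|$. Symmetrization gives $\|\sum_j(\mu_j-1)z_j\|_r\le2[z]$.

Put $N_0=3$. For $h\ge1$, put $N_h=\mathbb I_{G_h}(3+2[z])$, where $z$ belongs to layer $h$.

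**Lemma C.3.** *For $0\le h\le L$ we have $\|N_h\|_r\le4$. For $h<L$ and even $s\le r$, on $G_h$ we have $\big\||\Delta|\big\|_{s,h}\le CN_h\sqrt{s/d}$.*

*Proof.* On $G_h$, define $H=(a^\top p)^2+(a^\top p')^2+(a^\top v)^2$. For integers $s\le r$,
$$\|H\|_{s,h}\le s\,\Big\|\sum_j\mu_jz_j\Big\|_{r,h}\le sN_h .\tag{17}$$
Because $\sigma$ is $1$-Lipschitz, $|y_i-y_i'|\le\sqrt{2/d}\,\rho_h|a_i^\top v|$. Each coordinate of $\Delta$ is therefore obtained by centering an average of conditionally i.i.d. terms, bounded in absolute value by $2H_i$. Lemma A.1 gives the second claim.

Use a superscript $+$ for layer $h+1$, and suppose $|\Delta|\le1/10$. Then $\rho_{h+1}\ge\rho_h/3$ by (11), and $\big||y|-|y'|\big|\le\rho_h$ by the bound on $\Delta_4$. We also have $p^+=y/|y|$ and
$$v^+=\frac{y-y'}{\rho_{h+1}|y|}+\frac{(|y'|-|y|)\,y'}{\rho_{h+1}|y||y'|}.$$
It follows that
$$d\,z_i^+\le CH_i\qquad\text{for all }i.\tag{18}$$

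Now use the monotonicity of $[\,\cdot\,]$, and apply Lemma A.1 with $\beta=\alpha$ to the variables $\varepsilon_iH_i$. On $G_h$, this gives
$$\big\|\mathbb I_{G_{h+1}}[z^+]\big\|_{r,h}\le C\Big\|\frac1d\sum_i\mu_i\varepsilon_iH_i\Big\|_{r,h}\le CN_h\sqrt{r/k}.$$
Hence $\|N_{h+1}\|_r\le3+C\eta\|N_h\|_r$. The first claim follows by induction. ∎

**Lemma C.4.** *If $r\ge r_0$ is a multiple of $8$, then $\mathbb P[G_L]\ge1-e^{-r}$.*

*Proof.* We bound each way in which $G_{h+1}$ can fail on $G_h$.

*The increment.* By Lemma C.3 and Markov's inequality,
$$\mathbb P[G_h,\ |\Delta|>1/10]\le(C\sqrt{r/d})^r .$$
For the remaining conditions it suffices to consider outcomes with $|\Delta|\le1/10$. On these outcomes (18) holds, and
$$\sqrt d\,p_i^+=\frac{\sqrt2}{|y|}\,\sigma(a_i^\top p),\qquad\frac{\sqrt2}{|y|}\ge1 .\tag{19}$$

*Condition (R1).* By Lemma C.2(a), $\mathbb E_hH^4\le4^4(3+3\|\zeta\|_{4,h})^4\le C$. If (R1) fails, then (18) gives $\frac1d\sum_iH_i^4\ge cr^3$. For large $r_0$, this average must then exceed its conditional mean by $cr^3/2$.

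By (17), $\|H^4\|_{s,h}\le(4sN_h)^4\le s\cdot4r^3N_h^4$ for integers $s\le r/4$. Lemma A.1 with $q=r/4$ and Lemma C.3 give
$$\Big\|\mathbb I_{G_h}\Big(\frac1d\sum_iH_i^4-\mathbb E_hH^4\Big)\Big\|_{r/4}\le Cr^3\sqrt{r/d}.$$
This failure therefore has probability at most $(C\sqrt{r/d})^{r/4}$.

*Condition (R2).* By Lemma C.2(a),
$$\mathbb P_h[a^\top p\ge1/2]\ge\mathbb P_h[\zeta\le1/2]\ \mathbb P[Z\ge1/\sqrt2]\ge1/5 .$$
The same holds for $p'$. By (19) and Hoeffding's inequality, this failure has probability at most $2e^{-d/100}$.

*Condition (R3).* By (19), $\omega(\sqrt d\,p_i^+)\le\omega(a_i^\top p)$. The latter variables are conditionally i.i.d. and lie in $[0,L^{4/5}]$. By (12) and Lemma C.2(b), their mean is at most $9\,\mathbb E\max(1,|Z|^{-4/5})\le C$. Since $e^t\le1+2t$ on $[0,1]$, the exponential Markov inequality gives
$$\mathbb P_h\Big[\sum_i\omega(a_i^\top p)>kd\Big]\le\exp\Big(-\frac{(k-2C)d}{L^{4/5}}\Big)\le\exp\Big(-\frac d{L^{4/5}}\Big).$$
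The same holds for $p'$.

By (5), $\sqrt{r/d}\le\eta/\sqrt L$ and $d/L^{4/5}\ge rL^{1/5}/\eta^2$. Summing over the $L$ steps, we obtain
$$\mathbb P[G_L^c]\le2L\Big(\frac{C\eta}{\sqrt L}\Big)^{r/4}+4L\exp\Big(-\frac{rL^{1/5}}{100\,\eta^2}\Big).$$
Since $r\ge8$, this is at most $e^{-r}$ for all $L\ge1$ when $\eta_0$ is small. ∎

#### C.2.4 Comparing with the Limiting Angles

*Proof of Theorem 5.1.* On $G_{h+1}$, define $\xi_h$ by
$$\rho_{h+1}=\rho_h\sqrt{1-\gamma_h}\ e^{\xi_h}.$$
Since $1-\gamma_h\ge1/3$ and $|\Delta|\le1/10$, taking logarithms in (11) gives
$$\Big|\xi_h-\Big(\frac{\Delta_3}{2(1-\gamma_h)}-\frac{\Delta_1+\Delta_2}4\Big)\Big|\le C|\Delta|^2 .$$

The linear terms, multiplied by $\mathbb I_{G_h}$, are martingale differences. By Lemmas A.2 and C.3, their largest absolute partial sum has $L^r$ norm at most $C\sqrt{rL/d}\le C\eta$. The sum of $\mathbb I_{G_h}|\Delta|^2$ over all steps has $L^{r/2}$ norm at most $CrL/d\le C\eta^2$.

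Put $S_h=\sum_{l<h}\xi_l$. By Markov's inequality and Lemma C.4, with probability at least $1-3e^{-r}$, the event $G_L$ holds and $\max_{h\le L}|S_h|\le C\eta$. The rest of the argument is deterministic on this event.

Set $\tilde\lambda_h=e^{S_h}/\rho_h$. Then
$$\tilde\lambda_0=\lambda_0,\qquad\tilde\lambda_{h+1}=\frac{\tilde\lambda_h}{\sqrt{1-\gamma_h}}\ge\tilde\lambda_h\ge\frac12 .$$
For $h\ge1$ we have $\rho_h\le\sqrt2$ and $1/\tilde\lambda_h\le3/2$. Since $t\mapsto2\arcsin(t/2)$ is Lipschitz on $[0,3/2]$,
$$|\hat\theta_h-\operatorname{ang}\tilde\lambda_h|\le C\eta/\tilde\lambda_h .$$
For $h=0$ the left side is zero. Lemmas A.4 and C.2(d) then give
$$|\gamma_h-\Gamma(\operatorname{ang}\tilde\lambda_h)|\le C\eta\,(1/\tilde\lambda_h+1/L).$$
Both numbers on the left lie in $[0,2/3]$, so
$$|\tilde\lambda_{h+1}-F(\tilde\lambda_h)|\le C\eta\,(1+\tilde\lambda_h/L).$$

Because $F$ is $1$-Lipschitz, the error $E_h=|\tilde\lambda_h-\lambda_h|$ satisfies
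$$E_0=0,\qquad E_{h+1}\le(1+C\eta/L)E_h+C\eta\,(1+\lambda_h/L).$$
By Lemma A.4, $\lambda_h$ is increasing and at least $c(h+1)$. Hence, for $h\le L$,
$$E_h\le C\eta\,(h+\lambda_h)\le C\eta\lambda_h .$$

Together with the bound on $S_h$, this gives $|\rho_h-1/\lambda_h|\le C\eta/\lambda_h$. For $h\ge1$, both $\hat\theta_h$ and $\theta_h$ lie in $[0,\pi/2]$, and for $h=0$ they coincide. Therefore
$$|\hat\theta_h-\theta_h|\le\frac{C\eta}{\lambda_h}\le\frac{C\eta}{h+1}.$$
Finally, $\rho_h+1/L\le C/(h+1)$. The bound on the local angle now follows from Lemma C.2(c) and the triangle inequality. ∎

### C.3 Proof of Proposition 5.2: Bounding the Jacobians

The quantity $Y_h$ is an inner product of two gradients, so $|Y_h(x,x')|\le\frac12\big(Y_h(x,x)+Y_h(x',x')\big)$. The first bound follows from (6).

For the other two bounds, first take $x=x'$. Since $\bar Y_h$ is a conditional expectation of $Y_h$, (6) gives
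$$\|Y_h-\bar Y_h\|_r\le2\|Y_h-(h+1)\|_r\le C(h+1)\eta .$$
In this case $Q_h$ is symmetric, so $\mathbb E_w(Y_h-\bar Y_h)^2=2\|Q_h\|_F^2$. Jensen's inequality gives $\big\|\,\|Q_h\|_F\big\|_r\le C(h+1)\eta$.

For general inputs, put $A=MJ_h$ and $B=MJ_h'$. Then $Q_h=AB^\top$ and $Y_h-\bar Y_h=\chi(AB^\top)$. Lemma A.3, applied conditionally on $\mathcal F_h$ and $M$, reduces the second bound to the cases $(x,x)$ and $(x',x')$. The third bound follows from
$$\|AB^\top\|_{\rm op}\le\tfrac12\big(\|AA^\top\|_F+\|BB^\top\|_F\big).\qquad∎$$

### C.4 Proof of Lemma 5.3: Averaging over the Gates

Row $j$ of $J_h$ vanishes whenever $g_{h,j}=0$. Thus $Mg_h=0$ implies $MJ_h=0$, and both sides of the lemma are then zero. The same holds if $Mg_h'=0$.

Otherwise, let $\mathcal E=\{(w^\top Mg_h)(w^\top Mg_h')<0\}$. This event has probability $\varphi_h/\pi$. Since $Y_h$ is even in $w$,
$$\mathbb E_wX_h=\mathbb E_w[Y_h(1-\mathbb I_{\mathcal E})]=(1-\varphi_h/\pi)\bar Y_h-\mathbb E_w[\chi(Q_h)\,\mathbb I_{\mathcal E}].$$

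Let $\Pi$ be the orthogonal projection onto the span of $Mg_h$ and $Mg_h'$. It has rank at most two. The event $\mathcal E$ depends only on the direction of $\Pi w$, which is independent of $|\Pi w|$ and of $(I-\Pi)w$. Moreover,
$$\big|\mathbb E_w[\chi(Q_h)\mid\Pi w]\big|=\big|w^\top\Pi Q_h\Pi w-\operatorname{Tr}(\Pi Q_h\Pi)\big|\le\|Q_h\|_{\rm op}\,(|\Pi w|^2+2).$$
Since $\mathbb E_w|\Pi w|^2\le2$, we conclude that $|\mathbb E_w[\chi(Q_h)\,\mathbb I_{\mathcal E}]|\le4\|Q_h\|_{\rm op}\,\varphi_h/\pi$. ∎
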